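\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ps}{p_{\mathrm{succ}}}

\begin{document}

\title{\textbf{A short proof of the strong converse for the pure-loss bosonic
channel under a maximum photon number constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of a theorem of Wilde and Winter
[\textit{Problems of Information Transmission} \textbf{50}, 117 (2014),
arXiv:1308.6732]. The theorem concerns classical codes for $n$ uses of a
pure-loss channel of transmissivity $\eta$ whose average input has more than
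$\lceil nN_S\rceil$ photons only with vanishing probability. It says that their
success probability tends to zero at any fixed rate above $g(\eta N_S)$, the
entropy of a thermal state with mean photon number $\eta N_S$. We bound each
decoding operator by a negative power of a thermal state, whose image under
the adjoint channel is given exactly by the binomial theorem. No output
truncation, dimension count, concentration inequality, or R\'enyi divergence is
needed. We then derive a sharper form of Wilde and Winter's finite-blocklength
bound. It implies their bound as printed when $\eta N_S\geq1$. For
$\eta N_S<1$ it does so after a correction to one constant, and an example
shows that the uncorrected bound can fail.
\end{abstract}

\section*{Introduction}

The pure-loss bosonic channel $\mathcal N$ models an optical link in which each
photon arrives with probability $\eta$ and no noise photons are added. It
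applies the beamsplitter isometry
\begin{equation}
V|a\rangle=\sum_{k=0}^{a}\sqrt{\binom ak\eta^k(1-\eta)^{a-k}}\;
|k\rangle_B|a-k\rangle_E, \label{eq:V}
\end{equation}
written here in the photon number basis, and then discards $E$. With $N_S$
input photons per mode on average, its classical capacity is $g(\eta N_S)$
\cite{GGLMSY04}, where
\[
g(x)\equiv\log_2(1+x)+x\log_2(1+1/x).
\]

A strong converse asserts that, above capacity, the probability of correct
decoding tends to zero. Wilde and Winter \cite{WW14} observed that a constraint
on the mean photon number is too weak for this. Their main theorem is that the
strong converse does hold if the total photon number of the input exceeds
$\lceil nN_S\rceil$ only with vanishing probability. Their proof truncates the
output as well as the input. It counts the dimension of the truncated output
space, expands the $n$-mode output in the number basis, bounds the discarded
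weight with Hoeffding's inequality, and pays for each truncation with the Gentle
Operator Lemma \cite{W99}.

Later work treats larger classes of channels. Refs.~\cite{BW14,BGWW15} keep the
output truncation and add bounds on output R\'enyi entropies, reaching all
phase-insensitive Gaussian channels. Adesso, Lami, and Giovannetti
\cite[Propositions 7 and 12]{ALG26} prove an exponential strong converse for
every single-mode Gaussian channel under a strict photon number cutoff, using an
energy filter, and they have a projection estimate for inputs that violate the
cutoff. Mahmood, Wagner, and Wilde \cite{MWW26} determine second-order rates
under mean and variance constraints. They compare the output with a thermal
state one photon number sector at a time, by dimension and majorization
arguments, and then control the coherence between sectors.

Our proof descends from Arimoto's exponential converse \cite{A73} and its
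quantum versions \cite{ON99,KW09,WWY14}; see also the short derivation by Cheng
and Gao \cite{CG24}. In particular, the quantity $B$ in Theorem~\ref{thm:main}
is what the sandwiched R\'enyi converse of order $1/(1-t)$ gives with a thermal
reference state, once a Schatten norm is bounded by a trace. Weighting by energy
and splitting the input at the cutoff both have counterparts in
Ref.~\cite{ALG26}. We claim no priority for these ideas. Our point is that, for
pure loss, the whole argument reduces to the scalar inequality
$x^t\leq1-t+tx$, the binomial theorem, and one triangle inequality.

\section*{Summary of results}

Fix $0<\eta\leq1$ and $N_S>0$. A code of blocklength $n$ and rate $R$ consists
of $M\geq2^{nR}$ arbitrary $n$-mode density operators $\rho_m$ and a decoding
POVM $\{\Lambda_m\}$. Its success probability is
\[
\ps\equiv\frac1M\sum_m\Tr\{\Lambda_m\mathcal N^{\otimes n}(\rho_m)\}.
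\]
Let $\hat N$ be the total photon number operator, let
$L\equiv\lceil nN_S\rceil$, and let $\Pi$ project onto the subspace where
$\hat N\leq L$. The maximum photon number constraint of Ref.~\cite{WW14} is
\begin{equation}
\frac1M\sum_m\Tr\{\Pi\rho_m\}\geq1-\delta_1, \label{eq:constraint}
\end{equation}
with $\delta_1=\delta_1(n)\in[0,1]$. We prove the following for codes
satisfying (\ref{eq:constraint}).

\begin{enumerate}
\item If $R>g(\eta N_S)$, then $\sqrt{\ps}$ is at most $\sqrt{\delta_1}$ plus a
term exponentially small in $n$. Hence $\ps\to0$ whenever $\delta_1(n)\to0$,
which is the strong converse. Section~\ref{sec:proof} contains the entire proof.

\item Theorem~5 of Ref.~\cite{WW14} (we refer to the arXiv version) also states
the explicit bound
\begin{equation}
\ps\leq2^{-n(R-g(\eta N_S)-\delta_2-\delta)}
+2\sqrt{\delta_1+e^{-2\delta_3^2\eta N_Sn}+2\sqrt{\delta_1}}, \label{eq:WW}
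\end{equation}
for $\delta_2>0$, $0<\delta_3\leq(n\delta_2-\eta)/L$, and a positive $\delta$
that can be taken of order $1/n$. The argument given there actually yields
$g(\eta N_S+\delta_2)$ in place of $g(\eta N_S)+\delta_2$, a difference that
does not affect the strong converse. In Section~\ref{sec:explicit} we improve on
this corrected bound for all $\eta$ and $N_S$, and we obtain (\ref{eq:WW}) as
printed when $\eta N_S\geq1$. The appendix shows that the printed form fails for
$\eta=1/2$ and $N_S=1/32$.
\end{enumerate}

\section{Strong converse from a thermal bound on the decoder}
\label{sec:proof}

For a noiseless channel of dimension $d$, the strong converse follows by
averaging the inequality $\Lambda_m\leq\Tr\{\Lambda_m\}I$ over the messages,
which gives $\ps\leq d/M$ \cite{N99,KW09}. In infinite dimensions we can weight
the trace with a state $\theta$ and use
$\Lambda_m\leq\Tr\{\Lambda_m\theta\}\theta^{-1}$ instead. To reach the capacity,
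we interpolate between this inequality and the trivial one, $\Lambda_m\leq I$.

We write $\Phi(X)\equiv(V^{\otimes n})^\dag(X\otimes I)V^{\otimes n}$ for the
adjoint of $\mathcal N^{\otimes n}$. Relations between unbounded operators refer
to their expectation values on finite linear combinations of number states. By
(\ref{eq:V}), $V^{\otimes n}$ maps such vectors to such vectors, so $\Phi$
preserves these relations.

\bigskip

The first lemma is the interpolation just described. It is a special case of
the L\"owner--Heinz inequality, but a direct proof is just as quick.

\begin{lemma}
\label{lem:decoder}
Let $\theta$ be a density operator that is diagonal in the number basis, with
nonzero diagonal entries. If $0\leq\Lambda\leq I$ and $0<t\leq1$, then
\[
\Lambda\leq(\Tr\{\Lambda\theta\})^t\,\theta^{-t}.
\]
\end{lemma}

\begin{proof}
We may assume that $q\equiv\Tr\{\Lambda\theta\}>0$, since otherwise $\Lambda=0$.
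Put $X\equiv(\theta/q)^t$. Applying $x^t\leq1-t+tx$ to each eigenvalue gives
$X\leq(1-t)I+t\theta/q$. Therefore, in operator norm,
\[
\|X^{1/2}\Lambda X^{1/2}\|=\|\Lambda^{1/2}X\Lambda^{1/2}\|
\leq(1-t)\|\Lambda\|+\frac tq\,\|\Lambda^{1/2}\theta\Lambda^{1/2}\|\leq1.
\]
The equality is $\|Y^\dag Y\|=\|YY^\dag\|$, and the last step bounds the norm of
$\Lambda^{1/2}\theta\Lambda^{1/2}$ by its trace $q$. Thus
$X^{1/2}\Lambda X^{1/2}\leq I$, that is, $\Lambda\leq X^{-1}$.
\end{proof}

\bigskip

The second lemma is the familiar rule for how loss changes the generating
function of a photon count.

\begin{lemma}
\label{lem:loss}
For every $x>0$, we have $\Phi(x^{\hat N})=(1-\eta+\eta x)^{\hat N}$.
\end{lemma}

\begin{proof}
Both sides are tensor products over the modes, so take $n=1$. The off-diagonal
entries of $V^\dag(x^{\hat N}\otimes I)V$ vanish, because $V$ and
$x^{\hat N}\otimes I$ conserve the total photon number. By (\ref{eq:V}), the
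$a$th diagonal entry is
$\sum_k\binom ak(\eta x)^k(1-\eta)^{a-k}=(1-\eta+\eta x)^a$.
\end{proof}

\bigskip

The lemmas fit together because every power of a thermal state is a multiple of
some $x^{\hat N}$.

\begin{theorem}[Strong converse]
\label{thm:main}
For every code of rate $R$ satisfying (\ref{eq:constraint}), every $\mu>0$, and
every $0<t\leq1$,
\begin{equation}
\sqrt{\ps}\leq\sqrt B+\sqrt{\delta_1},\qquad\text{where}\quad
B\equiv2^{-ntR}(1+\mu)^{nt}y^L,\quad y\equiv1-\eta+\eta(1+1/\mu)^t.
\label{eq:main}
\end{equation}
If $R>g(\eta N_S)$, then $\mu$ and $t$ can be chosen so that
$B\leq(1+1/N_S)2^{-\gamma n}$ for all $n$, where $\gamma>0$ depends only on $R$,
$\eta$, and $N_S$. In that case $\ps\to0$ for every sequence of codes with
$\delta_1(n)\to0$.
\end{theorem}

\begin{proof}
Let $\theta\equiv(1+\mu)^{-n}(1+1/\mu)^{-\hat N}$ be the thermal state with
$\mu$ photons per mode. Put $q_m\equiv\Tr\{\Lambda_m\theta\}$ and
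$A_m\equiv\Phi(\Lambda_m)$, so that $\sum_mq_m=1$ and $0\leq A_m\leq I$.
Lemmas~\ref{lem:decoder} and~\ref{lem:loss} give
\[
A_m\leq q_m^t\,\Phi(\theta^{-t})=q_m^t(1+\mu)^{nt}y^{\hat N}.
\]
It follows that
\begin{equation}
\frac1M\sum_m\Tr\{\Pi A_m\Pi\rho_m\}\leq(1+\mu)^{nt}y^L\,\frac1M\sum_mq_m^t
\leq B. \label{eq:inside}
\end{equation}
The first inequality holds because $y\geq1$. The second uses the concavity of
$q\mapsto q^t$, by which the average of the $q_m^t$ is at most $M^{-t}$.

Now let
$s(X)\equiv\bigl(\frac1M\sum_m\|A_m^{1/2}X\rho_m^{1/2}\|_2^2\bigr)^{1/2}$, where
$\|\cdot\|_2$ is the Hilbert--Schmidt norm. This is a seminorm, so
\[
\sqrt{\ps}=s(I)\leq s(\Pi)+s(I-\Pi)\leq\sqrt B+\sqrt{\delta_1}.
\]
Here $s(\Pi)^2\leq B$ is (\ref{eq:inside}), and $s(I-\Pi)^2\leq\delta_1$ follows
from $A_m\leq I$ and (\ref{eq:constraint}). This proves
(\ref{eq:main}).\footnote{So far we have not used $\eta N_S>0$. If $\eta N_S=0$,
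then $y^L=1$, and taking $t=1$ and $\mu\to0$ gives
$\sqrt{\ps}\leq2^{-nR/2}+\sqrt{\delta_1}$. This is the strong converse in the
degenerate case.}

Finally, take $\mu=\eta N_S$. Since $L\leq nN_S+1$ and $1\leq y\leq1+1/N_S$, we
have
\[
B\leq(1+1/N_S)\,2^{-n(tR-f(t))},\qquad
f(t)\equiv t\log_2(1+\mu)+N_S\log_2\bigl(1-\eta+\eta(1+1/\mu)^t\bigr).
\]
Observe that $f(0)=0$ and
$f'(0)=\log_2(1+\mu)+\eta N_S\log_2(1+1/\mu)=g(\eta N_S)$. So if
$R>g(\eta N_S)$, then $\gamma\equiv tR-f(t)$ is positive for small enough $t>0$.
\end{proof}

\begin{remark}
Above capacity, the theorem gives $\limsup\ps\leq\limsup\delta_1(n)$ even if
$\delta_1(n)$ does not vanish. Suppose that only the mean photon number of the
average input is bounded by $nN_S$, and let $P>N_S$. By Markov's inequality,
(\ref{eq:constraint}) holds with cutoff $\lceil nP\rceil$ and $\delta_1=N_S/P$.
Hence $\limsup\ps\leq N_S/P$ at every rate $R>g(\eta P)$. This matches the
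rate-error trade-off achieved in Ref.~\cite{WW14}, whose optimality is the
pure-loss case of \cite[Theorem 6]{ALG26}.
\end{remark}

\section{The explicit finite-blocklength bound}
\label{sec:explicit}

The proof of the strong converse is complete. To recover the constants in
(\ref{eq:WW}), we make a different choice of $\mu$ and $t$ in (\ref{eq:main}).

\begin{corollary}
\label{cor:explicit}
Let $\delta_2>0$ and $0<\delta_3\leq(n\delta_2-\eta)/L$. Every code of rate $R$
satisfying (\ref{eq:constraint}) has
\begin{equation}
\ps\leq\max\left\{2^{-n(R-g(\eta N_S+\delta_2))},\;e^{-2\delta_3^2N_Sn}\right\}
+2\sqrt{\delta_1}. \label{eq:explicit}
\end{equation}
\end{corollary}

\begin{proof}
First, $\ps\leq B+2\sqrt{\delta_1}$. Indeed, if $\ps\geq B$, then
$\ps-B\leq2(\sqrt{\ps}-\sqrt B)$, and (\ref{eq:main}) applies.

Take $\mu=\eta N_S+\delta_2$, so that
$n\mu\geq\eta(L-1)+n\delta_2\geq L(\eta+\delta_3)$. Put
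$\beta\equiv\ln(1+1/\mu)$, $u\equiv t\beta$, and $C\equiv2^{-n(R-g(\mu))}$. We
may assume that $C\leq1$. Then
\[
B=C^te^{-n\mu u}(1-\eta+\eta e^u)^L\leq C^te^{L(u^2/8-\delta_3u)}.
\]
The equality is the definition of $g$. The inequality uses Hoeffding's estimate
$\ln(1-\eta+\eta e^u)\leq\eta u+u^2/8$ \cite{H63}. This holds because the left
side has value $0$ and slope $\eta$ at $u=0$, and its second derivative has the
form $r(1-r)\leq1/4$. If $\beta\leq4\delta_3$, then $t=1$ gives $B\leq C$.
Otherwise, $t=4\delta_3/\beta$ gives
$B\leq e^{-2\delta_3^2L}\leq e^{-2\delta_3^2N_Sn}$.
\end{proof}

\bigskip

To compare this with (\ref{eq:WW}), put
$w\equiv e^{-2\delta_3^2\eta N_Sn}+2\sqrt{\delta_1}$. Since $w\leq3$, we have
$w\leq2\sqrt{\delta_1+w}$, and so (\ref{eq:explicit}) implies
\begin{equation}
\ps\leq2^{-n(R-g(\eta N_S+\delta_2))}
+2\sqrt{\delta_1+e^{-2\delta_3^2\eta N_Sn}+2\sqrt{\delta_1}}.
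\label{eq:corrected}
\end{equation}
This is the corrected form of (\ref{eq:WW}), with the term $\delta$ removed.
Furthermore, $g$ is concave, so
\[
g(\eta N_S+\delta_2)\leq g(\eta N_S)+\kappa\delta_2,\qquad
\kappa\equiv g'(\eta N_S)=\log_2\Bigl(1+\frac1{\eta N_S}\Bigr).
\]
If $\eta N_S\geq1$, then $\kappa\leq1$ and (\ref{eq:WW}) follows as printed. For
arbitrary $\eta N_S>0$, we apply (\ref{eq:corrected}) with $\delta_2/\kappa$ in
place of $\delta_2$. This gives (\ref{eq:WW}) in the range
$0<\delta_3\leq(n\delta_2/\kappa-\eta)/L$.

\section{Conclusion}

Under the maximum photon number constraint, the strong converse for the
pure-loss channel comes down to the inequality
$\Lambda\leq(\Tr\{\Lambda\theta\})^t\theta^{-t}$ for a thermal state $\theta$.
The adjoint channel maps the right side to an exponential of the input photon
number, which is exactly what the constraint controls, and the capacity appears
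as a derivative at $t=0$. Because the bound is placed on the decoder, the output
states never have to be examined. The same estimate, with other values of its
two parameters, sharpens the finite-blocklength bound of Wilde and Winter in its
corrected form.

\section*{Appendix}

This appendix shows that (\ref{eq:WW}) cannot hold as printed for all $\eta$ and
$N_S$. The proofs above do not depend on it.

We use the codewords of Ref.~\cite{MWW26}. For a unit vector $v\in\mathbb C^n$,
let $|v;k\rangle\equiv(k!)^{-1/2}(\sum_iv_i\hat a_i^\dag)^k|0\rangle^{\otimes n}$
be the state with $k$ photons in the mode $v$. All $n$ modes suffer the same
loss, so (\ref{eq:V}) applies to the mode $v$ as well:
\[
\mathcal N^{\otimes n}(|v;L\rangle\langle v;L|)
=\sum_{k=0}^L\binom Lk\eta^k(1-\eta)^{L-k}|v;k\rangle\langle v;k|.
\]
Fix $k\leq L$, and let $M=\binom{n+k-1}{k}$ be the dimension of the $k$-photon
subspace. Draw $v_1,\ldots,v_M$ independently and uniformly from the unit
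sphere. The codewords $|v_m;L\rangle$ satisfy (\ref{eq:constraint}) with
$\delta_1=0$.

Let $P_m$ project onto the span of $|v_1;k\rangle,\ldots,|v_m;k\rangle$, with
$P_0=0$. Decode with $\Lambda_m=P_m-P_{m-1}$, assigning the remainder $I-P_M$ to
any message. The $k$-photon subspace is an irreducible representation of $U(n)$,
so by Schur's lemma the expectation of $|v_m;k\rangle\langle v_m;k|$ is
maximally mixed on it. Since $P_{m-1}$ is independent of $v_m$ and has rank at
most $m-1$,
\[
\mathbb E\,\langle v_m;k|\Lambda_m|v_m;k\rangle\geq1-\frac{m-1}M.
\]
Averaging over $m$, we find a code with
$\ps\geq\frac12\binom Lk\eta^k(1-\eta)^{L-k}$.

Now take $\eta=1/2$ and $N_S=1/32$. Fix a small $\delta_2>0$, and put
$\varepsilon\equiv\delta_2/N_S$ and
$k\equiv\lceil n(\eta N_S+\delta_2/3)\rceil$, so that
$k/L\to1/2+\varepsilon/3$. By $\ln x\leq x-1$, the relative entropy of the
distribution $(1/2+z,1/2-z)$ from the uniform one is at most $4z^2$ nats.
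Stirling's formula therefore gives
\begin{equation}
\ps\geq\exp\left\{-\tfrac49\varepsilon^2N_Sn-o(n)\right\}. \label{eq:lower}
\end{equation}
It also shows that $R=\frac1n\log_2M$ tends to $g(\eta N_S+\delta_2/3)$. This
limit exceeds $g(\eta N_S)+2\delta_2$ for small $\delta_2$, because
$g'(\eta N_S)=\log_265>6$. The choice $\delta_3=0.99\,\varepsilon$ is admissible
in (\ref{eq:WW}) for large $n$, so (\ref{eq:WW}) would give
\[
\ps\leq2^{-\delta_2n+o(n)}+2\exp\{-0.49\,\varepsilon^2N_Sn\}.
\]
The first exponent is linear in $\delta_2$, the exponent in (\ref{eq:lower}) is
quadratic in $\delta_2$, and $0.49>4/9$. So for every sufficiently small
$\delta_2$, this contradicts (\ref{eq:lower}) once $n$ is large.

\begin{thebibliography}{99}

\bibitem{ALG26}
Gerardo Adesso, Ludovico Lami, and Vittorio Giovannetti.
\newblock Classical capacity of single-mode bosonic Gaussian channels.
\newblock October 2026. arXiv:2610.22308.

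\bibitem{A73}
Suguru Arimoto.
\newblock On the converse to the coding theorem for discrete memoryless channels.
\newblock {\em IEEE Transactions on Information Theory}, 19(3):357--359, 1973.

\bibitem{BGWW15}
Bhaskar Roy Bardhan, Ra\'ul Garc\'{\i}a-Patr\'on, Mark~M. Wilde, and Andreas Winter.
\newblock Strong converse for the classical capacity of optical quantum
communication channels.
\newblock {\em IEEE Transactions on Information Theory}, 61(4):1842--1850, 2015.
arXiv:1401.4161.

\bibitem{BW14}
Bhaskar Roy Bardhan and Mark~M. Wilde.
\newblock Strong converse rates for classical communication over thermal and
additive noise bosonic channels.
\newblock December 2013. arXiv:1312.3287.

\bibitem{CG24}
Hao-Chung Cheng and Li Gao.
\newblock On strong converse theorems for quantum hypothesis testing and channel
coding.
\newblock March 2024. arXiv:2403.13584.

\bibitem{GGLMSY04}
Vittorio Giovannetti, Saikat Guha, Seth Lloyd, Lorenzo Maccone, Jeffrey~H.
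Shapiro, and Horace~P. Yuen.
\newblock Classical capacity of the lossy bosonic channel: The exact solution.
\newblock {\em Physical Review Letters}, 92(2):027902, 2004.
arXiv:quant-ph/0308012.

\bibitem{H63}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association},
58(301):13--30, 1963.

\bibitem{KW09}
Robert Koenig and Stephanie Wehner.
\newblock A strong converse for classical channel coding using entangled inputs.
\newblock {\em Physical Review Letters}, 103:070504, 2009. arXiv:0903.2838.

\bibitem{MWW26}
Adeel Mahmood, Aaron~B. Wagner, and Mark~M. Wilde.
\newblock Photon-number fluctuations and exact capacity corrections for quantum
optical communication.
\newblock December 2026. arXiv:2612.18969.

\bibitem{N99}
Ashwin Nayak.
\newblock Optimal lower bounds for quantum automata and random access codes.
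\newblock In {\em Proceedings of the 40th Annual Symposium on Foundations of
Computer Science}, pages 369--376, 1999. arXiv:quant-ph/9904093.

\bibitem{ON99}
Tomohiro Ogawa and Hiroshi Nagaoka.
\newblock Strong converse to the quantum channel coding theorem.
\newblock {\em IEEE Transactions on Information Theory}, 45(7):2486--2489, 1999.
arXiv:quant-ph/9808063.

\bibitem{WW14}
Mark~M. Wilde and Andreas Winter.
\newblock Strong converse for the classical capacity of the pure-loss bosonic
channel.
\newblock {\em Problems of Information Transmission}, 50(2):117--132, 2014.
arXiv:1308.6732, version dated 5 November 2013.

\bibitem{WWY14}
Mark~M. Wilde, Andreas Winter, and Dong Yang.
\newblock Strong converse for the classical capacity of entanglement-breaking
and Hadamard channels via a sandwiched R\'enyi relative entropy.
\newblock {\em Communications in Mathematical Physics}, 331(2):593--622, 2014.
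arXiv:1306.1586.

\bibitem{W99}
Andreas Winter.
\newblock Coding theorem and strong converse for quantum channels.
\newblock {\em IEEE Transactions on Information Theory}, 45(7):2481--2485, 1999.

\end{thebibliography}

\end{document}
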